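# Too Many Topics: A Sharp Threshold for the Prior in Latent Dirichlet Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Users of Latent Dirichlet Allocation rarely know the number of topics, and the likelihood does not identify the topics even when they do. This paper determines which Dirichlet priors lead to the right answer when too many topics are fitted. We consider corpora in which documents omit some topics. No anchor words, pure documents or Dirichlet topic shares are required. We find an explicit threshold for the Dirichlet parameter of the shares. Below it, the posterior recovers topics and shares at rate $N^{-1/2+o(1)}$, where $N$ is the document length. Above it, the error exceeds every negative power of $N$. With $H$ surplus topics, the threshold falls from $1$ to $1/(H+1)$ as documents become numerous relative to the vocabulary, so collecting more documents can make the method fail. When $K$ topics are fitted, the value $1/K$ is always below the threshold.

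Keywords: Text as Data, Latent Dirichlet Allocation, Overfitting, Robust Bayes, Set-Identification.

# 1 INTRODUCTION

Economists now routinely turn transcripts and newspapers into data by fitting a topic model. The usual choice is the Latent Dirichlet Allocation (LDA) of Blei, Ng and Jordan (2003). Hansen, McMahon and Prat (2018), for instance, use it to measure deliberation in the Federal Open Market Committee (FOMC). The user supplies a number of topics $K$, a Dirichlet parameter $\alpha$ for the topic shares, and a Dirichlet parameter $\eta$ for the topics.

Ke, Montiel Olea and Nesbit (henceforth KMN) show that the prior need not wash out. The likelihood only set-identifies the parameters, and posterior means can range over all non-negative factorizations of the term-document matrix. Their analysis takes the number of topics as known. It leaves the practitioner with a question: if $K$ is merely large enough, which priors recover the topics that generated the text?

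We answer this question for corpora in which documents omit some topics, and no topic is always accompanied by the same other topic. The topics have strictly positive entries, which is the case KMN use to prove non-identification. The number of documents $D$ and their length $N$ grow at arbitrary relative rates. The vocabulary size $V$ may grow in proportion to $D$.

Our first result is a sharp threshold. Let $H\geq1$ be the number of surplus topics, $\rho$ the limit of $V/D$, and $q$ the fraction of documents that omit the most widespread topic. Define

$$
\alpha^*=\max\left\{\frac1{H+1},\ \min\left(1,\ \frac{H\rho+q}{H+q},\ \frac1H+\eta\rho\right)\right\}. \tag{1}
$$

If $\alpha<\alpha^*$, the posterior recovers topics and shares with error at most $N^{-1/2+o(1)}$. If $\alpha>\alpha^*$, it attains no polynomial rate. Both statements hold for every data generating process in our class.

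Our second result describes the surplus topics when $\alpha<1$. With a large vocabulary they are emptied. With many documents they all become copies of the most widespread topic. These copies are harmless if $\alpha(H+1)<1$. If $\alpha(H+1)>1$, they displace some other topic. When $V\log N=O(D)$, we show that the displacement stays bounded away from zero.

Together these results give a prior-robust rule: choose $K$ generously, set $\alpha=1/K$, and report quantities that treat copies as one topic.

The closest antecedent is Rousseau and Mengersen (2011). They show that a Dirichlet parameter decides whether the surplus components of a finite mixture are emptied or merged. There the mixing distribution is identified and is recovered in both cases. Here the prior decides whether it is recovered at all.

Among results on topic models, Nguyen (2015), Tang et al. (2014) and Do et al. (2025) allow surplus topics, but assume that the fitted family contains the distribution of the shares. Chen et al. (2023) drop that assumption for a known number of topics, a uniform prior and sufficiently scattered shares. Arora, Ge and Moitra (2012) rely on anchor words. Hayashi (2021) computes the learning coefficient of overfitted LDA for fixed $V$ and $D$, which concerns prediction. Wallach, Mimno and McCallum (2009) document empirically that the prior affects sensitivity to $K$. To our knowledge, the threshold (1) is new.[1]

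Section 2 sets out the model and Section 3 discusses identification. Section 4 states the theorems, Section 5 derives the rule, and Section 6 evaluates the threshold at the dimensions of the FOMC corpus. Section 7 summarizes and lists limitations. All proofs are in the Supplementary Material.

NOTATION: We write $[K]=\{1,\dots,K\}$, $\|\cdot\|_1$ for the $\ell_1$ norm, and $|\cdot|$ for a Euclidean norm or the size of a set. We put $\bar\alpha=\min\{\alpha,1\}$.

[1] The proofs borrow three ideas. Comparing configurations by the exponents of their prior mass comes from singular learning theory (Watanabe, 2009). Discarding sets of very small prior mass is standard (Barron, Schervish and Wasserman, 1999). The weights in Lemma 5 are modeled on rank-one Brascamp–Lieb inequalities (Barthe, 1998).

# 2 STATISTICAL MODEL

There are $K_0\geq2$ true topics $B_0=(\beta_1,\dots,\beta_{K_0})$, each a distribution on $V$ terms. Document $d$ has shares $\theta_d^0$, supported on a non-random set $S_d\subseteq[K_0]$. These form the columns of $\Theta_0$. Given $(B_0,\Theta_0)$, all words are independent, and the $N_d$ words of document $d$ have distribution $B_0\theta_d^0$. The corpus is denoted by $X$.

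The researcher fits the same model with $K=K_0+H$ topics, $H\geq1$. Its parameters are $B=(b_1,\dots,b_K)$ and $\Theta=(\theta_1,\dots,\theta_D)$. Under the prior $\pi$ all columns are independent, each $b_j$ is symmetric Dirichlet$(\eta)$, and each $\theta_d$ is symmetric Dirichlet$(\alpha)$.

We fix $K_0,H,\alpha,\eta$ and a constant $L\geq2$. We consider any sequence of corpora with

$$
D\to\infty,\qquad N\to\infty,\qquad N\le N_d\le LN,\qquad V/D\to\rho\in[0,\infty).
$$

In particular, documents may be much shorter than the vocabulary.

**Assumption 1** (No nesting). *The fraction of documents with $S_d=S$ converges to a limit $f_S$. For all $k\ne l$, some member of $\mathcal S=\{S:f_S>0\}$ contains $k$ but not $l$.*

Let $q_k=\sum_{S\not\ni k}f_S$ and $q=\min_kq_k$. Then $0<q<1$. A topic with $q_k=q$ is called *most widespread*.

**Assumption 2** (Generic values). *We have $\beta_k=h_k/\|h_k\|_1$, where $h\in[1,L]^{V\times K_0}$ has Lebesgue density at most $L^V$. Given $h$, the density of $\Theta_0$ is at most $L^D$ relative to independent uniform draws from the faces $S_d$ of the simplex.*

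Shares may thus be serially dependent and differ in distribution across documents. They may also be confined to small regions of their faces.

**Assumption 3** (Rank). *With probability tending to one, $\|B_0a\|_1\geq|a|/L$ for all $a$, and the eigenvalues of $\Theta_0\Theta_0^\top/D$ are at least $1/L$.*

A loss function should not penalize relabeling, copies, or unused topics. Following Nguyen (2013), we use the Wasserstein distance $W_1$, with ground metric $\|\cdot\|_1$:

$$
\mathcal L=\frac1D\sum_{d=1}^DW_1\Big(\sum_j\theta_{jd}\delta_{b_j},\ \sum_k\theta^0_{kd}\delta_{\beta_k}\Big),
\qquad
\mathcal M=\max_k\min_j\|b_j-\beta_k\|_1 .
$$

The second loss only asks whether each true topic appears somewhere in the output. Assumption 3 gives each true topic an average share of at least $1/L$, so $\mathcal M\le L\mathcal L$.

We say that a statement holds *with overwhelming posterior probability* if there is $c>0$ such that, with probability tending to one, its negation has posterior probability at most $N^{-cD}$.

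# 3 IDENTIFICATION

Our assumptions do not remove the problem found by KMN. For $k\ne l$ and $0<t\le L^{-2}$, make the replacement

$$
\beta_k\mapsto(1+t)\beta_k-t\beta_l,\qquad
\theta^0_{kd}\mapsto\frac{\theta^0_{kd}}{1+t},\qquad
\theta^0_{ld}\mapsto\theta^0_{ld}+\frac{t\,\theta^0_{kd}}{1+t}. \tag{2}
$$

The new parameters are column stochastic and have the same likelihood.

What (2) changes is the pattern of zeros. A document that used $k$ but not $l$ now uses both. If there were no such documents, even knowledge of every $S_d$ could not rule out (2). This is why Assumption 1 is needed. It is a positive-frequency form of the "boundary close" condition of Laurberg et al. (2008).[2]

Any recovery must therefore come from the way the prior treats zeros. Surplus topics change that treatment.

[2] Abdolali and Gillis (2021) and Lachapelle et al. (2023) use related support conditions to identify factorizations of known size by explicitly maximizing sparsity.

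# 4 A THRESHOLD FOR THE PRIOR

**Theorem 1.** *Let Assumptions 1–3 hold, let $\alpha^*$ be given by (1), and fix any $c>0$. The following hold with overwhelming posterior probability.*

1. *If $\alpha<\alpha^*$, then $\mathcal L\le N^{-1/2+c}$.*
2. *If $\alpha>\alpha^*$, then $\mathcal L\geq N^{-c}$.*
3. *If $\alpha^*<\alpha<1$, then also $\mathcal M\geq N^{-c}$.*

*Proof.* Section A.4. □

Part 3 shows that the failure goes beyond spurious extra topics. One of the true topics is missing from the output, at every polynomial precision.

To see where (1) comes from, put $\epsilon=N^{-1/2}$. This is the precision with which a document reveals its shares. The prior probability that a share is within $\epsilon$ of zero is of order $\epsilon^\alpha$. For an interior value it is of order $\epsilon$. Zeros are therefore favored when $\alpha<1$.

A group of $n$ identical topics, however, acts as one topic with parameter $n\alpha$. If $n\alpha>1$, the posterior prefers to give the group a positive share in every document. It does so by moving the other topics as in (2).

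It remains to find the groups that the surplus topics form. Say that a configuration has cost $x$ if it carries a factor $\epsilon^{xD}$ of prior probability. Up to a common term, three configurations have the following costs.

| The surplus topics | Cost |
|---|---|
| stay distinct, and are emptied if $\alpha<1$ | $c_E=H\bar\alpha$ |
| copy a most widespread topic | $c_C=H\rho+q\,(\min\{1,(H+1)\alpha\}-\bar\alpha)$ |
| coincide on a small set of words | $c_W=H\eta\rho+\min\{1,H\alpha\}$ |

The main work is to show that nothing is cheaper than $c_{\min}=\min\{c_E,c_C,c_W\}$. The difficulty is that fitted topics can be nearly dependent at many scales at once. The same argument locates the surplus topics.

**Theorem 2.** *Let Assumptions 1–3 hold, let $\alpha<1$, and fix $c>0$. In parts 2 and 3, suppose that $\beta_1$ is the only most widespread topic.*

1. *Suppose $c_E<\min\{c_C,c_W\}$. With overwhelming posterior probability, $K_0$ fitted topics match the true ones to within $N^{-1/2+c}$, and the others have a combined average share of at most $N^{-1/2+c}$.*
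2. *Suppose $c_C<\min\{c_E,c_W\}$. With overwhelming posterior probability, $H+1$ fitted topics are within $c$ of $\beta_1$.*
3. *Suppose $V\log N=O(D)$ and $\alpha>1/(H+1)$. There is $\delta>0$ such that the posterior probability of $\mathcal M\geq\delta$ tends to one in probability.*

*Proof.* Section A.5. □

For small $\alpha$, copying is cheaper than emptying exactly when $\rho<\alpha(1-q)$. A copy must match its original on every term, while an emptied topic must be absent from every document.

The threshold equals $1/(H+1)$ for small $\rho$ and $1$ for large $\rho$. Hence every $\alpha$ strictly between these values succeeds when documents are few relative to the vocabulary, and fails when they are many.

# 5 A ROBUST CHOICE OF PRIOR

KMN regress the Herfindahl index of the shares on a policy dummy and controls. That index changes when a topic is split into copies. A version that does not is

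$$
\mathrm{HI}_d=\sum_{i,j}\theta_{id}\theta_{jd}\big(1-\|b_i-b_j\|_1/\delta\big)_+,\qquad 0<\delta\le1/L .
$$

At the true parameters it equals the usual index $\sum_k(\theta^0_{kd})^2$. Let $\lambda=\sum_d\omega_d\mathrm{HI}_d$, where $\max_d|\omega_d|=O(1/D)$. This covers least squares coefficients with bounded, well-conditioned regressors.

**Corollary 1.** *Let Assumptions 1–3 hold and let $\alpha<1/(K-1)$. Consider all priors whose density relative to $\pi$ lies in $[e^{-LD},e^{LD}]$. For every $c>0$, with probability tending to one, their posterior means of $\lambda$ all lie within $N^{-1/2+c}$ of its true value.*

*Proof.* Section A.6. □

The condition on $\alpha$ involves none of $K_0,\rho,q,\eta$. The bound $1/(K-1)$ is the largest that guarantees $\alpha<\alpha^*$, since $\alpha^*=1/(K-1)$ when $K_0=2$ and $\rho=0$. The default $\alpha=1/K$ of Taddy (2012) always meets it. The default $\alpha=50/K$ of Griffiths and Steyvers (2004) never does.

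The priors in the corollary form a density ratio class in the sense of DeRobertis and Hartigan (1981). They may make shares dependent across documents, but they keep the behavior of $\pi$ near zero shares. The class studied by KMN leaves that behavior free.

# 6 ILLUSTRATION

KMN analyze the economic situation section of the FOMC transcripts with $K=40$, $V=9{,}000$, $\alpha=1.25$ and $\eta=0.025$. They treat each of 148 meetings as a document. They note that the transcripts can instead be divided into about 46,000 interjections. Holding $V$ fixed, formula (1) gives the following thresholds, whatever the value of $q$.

| Documents | $V/D$ | $H=10$ | $H=20$ | $H=30$ |
|---|---|---|---|---|
| 148 meetings | 60.8 | 1 | 1 | 1 |
| 46,000 interjections | 0.196 | 0.105 | 0.055 | 0.038 |

The definition of a document moves the threshold by about an order of magnitude. The value $1.25$ is above every entry, and $1/K=0.025$ is below every entry. This calculation only places the two designs in the asymptotic theory. It is not an empirical finding about the transcripts.

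# 7 CONCLUSION

When documents omit topics, a Dirichlet prior can select the true factorization from the identified set, even with too many topics. This paper found the threshold for this to happen (Theorem 1) and described what becomes of the surplus topics (Theorem 2).

The results concern the exact posterior, not the mixing of a sampler or a variational approximation. They assume exact zeros in the shares and topic probabilities comparable to $1/V$. The competing effects are of order $\log N$ per document, so the limit may be approached slowly. The case $\alpha=\alpha^*$ is left open. Above the threshold we rule out every polynomial rate, but we bound the error away from zero only in the setting of Theorem 2, part 3.

# References

**Abdolali, M., and N. Gillis.** 2021. "Simplex-Structured Matrix Factorization: Sparsity-Based Identifiability and Provably Correct Algorithms." *SIAM Journal on Mathematics of Data Science*, 3(2).

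**Arora, S., R. Ge, and A. Moitra.** 2012. "Learning Topic Models – Going Beyond SVD." *FOCS*.

**Barron, A., M. Schervish, and L. Wasserman.** 1999. "The Consistency of Posterior Distributions in Nonparametric Problems." *Annals of Statistics*, 27(2).

**Barthe, F.** 1998. "On a Reverse Form of the Brascamp–Lieb Inequality." *Inventiones Mathematicae*, 134.

**Blei, D., A. Ng, and M. Jordan.** 2003. "Latent Dirichlet Allocation." *Journal of Machine Learning Research*, 3.

**Chen, Y., S. He, Y. Yang, and F. Liang.** 2023. "Learning Topic Models: Identifiability and Finite-Sample Analysis." *Journal of the American Statistical Association*, 118.

**DeRobertis, L., and J. Hartigan.** 1981. "Bayesian Inference Using Intervals of Measures." *Annals of Statistics*, 9(2).

**Do, D., S. Chakraborty, J. Terhorst, and X. Nguyen.** 2025. "Dirichlet Moment Tensors and the Correspondence between Admixture and Mixture of Product Models." arXiv:2509.25441.

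**Griffiths, T., and M. Steyvers.** 2004. "Finding Scientific Topics." *Proceedings of the National Academy of Sciences*, 101.

**Hansen, S., M. McMahon, and A. Prat.** 2018. "Transparency and Deliberation Within the FOMC: A Computational Linguistics Approach." *Quarterly Journal of Economics*, 133(2).

**Hayashi, N.** 2021. "The Exact Asymptotic Form of Bayesian Generalization Error in Latent Dirichlet Allocation." *Neural Networks*, 137.

**Ke, S., J. L. Montiel Olea, and J. Nesbit.** "A Robust Machine Learning Algorithm for Text Analysis." Working paper.

**Lachapelle, S., et al.** 2023. "Synergies between Disentanglement and Sparsity: Generalization and Identifiability in Multi-Task Learning." *ICML*.

**Laurberg, H., M. Christensen, M. Plumbley, L. Hansen, and S. Jensen.** 2008. "Theorems on Positive Data: On the Uniqueness of NMF." *Computational Intelligence and Neuroscience*.

**Nguyen, X.** 2013. "Convergence of Latent Mixing Measures in Finite and Infinite Mixture Models." *Annals of Statistics*, 41(1).

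**Nguyen, X.** 2015. "Posterior Contraction of the Population Polytope in Finite Admixture Models." *Bernoulli*, 21(1).

**Rousseau, J., and K. Mengersen.** 2011. "Asymptotic Behaviour of the Posterior Distribution in Overfitted Mixture Models." *Journal of the Royal Statistical Society B*, 73(5).

**Taddy, M.** 2012. "On Estimation and Selection for Topic Models." *AISTATS*.

**Tang, J., Z. Meng, X. Nguyen, Q. Mei, and M. Zhang.** 2014. "Understanding the Limiting Factors of Topic Modeling via Posterior Contraction Analysis." *ICML*.

**Wallach, H., D. Mimno, and A. McCallum.** 2009. "Rethinking LDA: Why Priors Matter." *Advances in Neural Information Processing Systems 22*.

**Watanabe, S.** 2009. *Algebraic Geometry and Statistical Learning Theory.* Cambridge University Press.

# A Supplementary Material

Throughout, $\epsilon=N^{-1/2}$, and $c,C$ are positive constants that may change from line to line. Inequalities are asserted far enough along the sequence. We write $x\preceq y$ if $x\le N^{o(1)}y$, and $x\approx y$ if also $y\preceq x$. If $x\approx\epsilon^e$, we call $\langle x\rangle=e$ the *order* of $x$. For vectors $x_j$, $\operatorname{vol}x_I$ is the square root of the Gram determinant of $(x_j)_{j\in I}$, with $\operatorname{vol}x_\varnothing=1$.

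Let $\ell$ be the likelihood, $m(X)=\int\ell\,d\pi$, and $m_0$ the actual marginal distribution of $X$. We often write a Dirichlet vector as independent Gamma variables divided by their sum. The sum is independent of the vector. Finally, put

$$
\Lambda=\bar\alpha\sum_kq_k+c_{\min}.
$$

## A.1 Three preliminary lemmas

**Lemma 1.** *With overwhelming posterior probability,*

$$
\frac1D\sum_d\|B\theta_d-B_0\theta_d^0\|_1\le\epsilon\log N. \tag{3}
$$

*Proof.* Let $x\in\mathbb R^n$ be a probability vector. If $g_i\in[nx_i+\frac1{2N},nx_i+\frac1N]$ for all $i$, then $g/\|g\|_1\geq(1-1/N)x$. On these intervals the Gamma$(a)$ density is at least $cN^{-a}e^{-2g_i}$. The event therefore has probability at least $N^{-Cn}$.

Apply this to every column of an arbitrary $(B,\Theta)$. Since $V=O(D)$ and $(1-1/N)^{2LND}\geq c^D$, we obtain $m(X)\geq N^{-CD}\sup\ell$. The supremum is at least the true likelihood $\ell_0$. Hence $m\geq N^{-CD}\sqrt{\ell\ell_0}$ at every parameter value.

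Let $G$ be the set where (3) fails. Given the truth, its expected posterior probability is

$$
\int_G\sum_X\frac{\ell_0\ell}{m}\,d\pi\le N^{CD}\sup_G\sum_X\sqrt{\ell\ell_0}\le N^{CD}e^{-D\log^2N/8}.
$$

The last step uses $\sum_t\sqrt{p_tp'_t}\le\exp(-\|p-p'\|_1^2/8)$ for each word, followed by Jensen's inequality over documents. Markov's inequality finishes the proof. □

**Lemma 2.** *For every $c>0$, $m(X)\geq\epsilon^{(\Lambda+c)D}m_0(X)$ with probability tending to one.*

*Proof.* We construct random fitted parameters that nearly reproduce the truth, and bound their density relative to $\pi$. Each $U$ below is a new independent uniform variable on $[1,2]$.

STEP 1: Divide the fitted topics into groups of sizes $n_l$. Groups $1,\dots,K_0$ correspond to the true topics. We use three designs, in which all unspecified sizes are one.

- (E) There are $H$ extra groups. Each has a vector $g_l\in\mathbb R^V$ with entries $U$.
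- (C) There are no extra groups. A most widespread topic has $n_l=H+1$.
- (W) There is one extra group, of size $H$. Its vector $g_l$ has entries $U$ on the first $\lceil\xi V\rceil$ terms and $\epsilon U$ on the rest. Here $\xi>0$ is small and fixed, and constants may depend on it.

Let $\mathcal P=\{l:\alpha n_l>1\}$ and $\tau=1/(2KL)$. Define $g_1,\dots,g_{K_0}$ by

$$
h_k=g_k+\tau\sum_{l\in\mathcal P}g_l .
$$

Summing over $k\in\mathcal P\cap[K_0]$ shows that $\sum_{l\in\mathcal P}g_l$ has entries in $[0,KL]$. Thus $g_k$ has entries in $[1/2,L]$. The Jacobian for each term is $1+\tau|\mathcal P\cap[K_0]|$.

Before normalization, the first topic of group $l$ is $g_l$. Each further topic in the group adds $\epsilon U$ to every entry of $g_l$.

Compare the joint density of these entries with that of independent Gamma$(\eta)$ variables. An entry of size comparable to $\epsilon$ contributes a factor at most $C\epsilon^{-\eta}$. Any other entry of a further topic contributes at most $C/\epsilon$. The remaining entries together contribute at most $C^V$. The density ratio is thus at most $C^V\epsilon^{-\Phi_1}$, where $\Phi_1$ equals $0$, $HV$ and $H\eta V+H\lceil\xi V\rceil$ in the three designs.

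STEP 2: For document $d$, put $x=U\theta_d^0$ and give group $l$ the total

$$
y_l=\|g_l\|_1\Big(\frac{x_l}{\|h_l\|_1}+\tau\mathbf 1\{l\in\mathcal P\}\sum_k\frac{x_k}{\|h_k\|_1}\Big)+\epsilon U\mathbf 1\{l\notin S_d\}.
$$

The term $x_l/\|h_l\|_1$ is absent for extra groups. Split $y_l$ within the group by an independent Dirichlet$(\alpha)$ vector, and normalize. Under $\pi$ the splits have the same law, and the totals are independent Gamma$(\alpha n_l)$ variables.

The map $x_{S_d}\mapsto y_{S_d}$ has determinant at least $c$. Given the topics, the totals therefore have joint density at most $C^D\prod_d\prod_{l\notin S_d}\epsilon^{-1}$.

Now consider the Gamma density at $y_l$. If $l\in\mathcal P$, then $y_l\in[c,C]$ and the density is at least $c$. If $l\in S_d\setminus\mathcal P$, the same bound holds because $y_l\le C$ and $\alpha n_l\le1$. Otherwise $y_l\in[\epsilon,2\epsilon]$, and the density is at least $c\epsilon^{\alpha n_l-1}$. The density ratio is thus at most $C^D\epsilon^{-\Phi_2}$, where

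$$
\Phi_2=\sum_d\sum_{l\notin S_d}\min\{1,\alpha n_l\}.
$$

STEP 3: Without the last term of $y_l$, we have $\sum_ly_lg_l/\|g_l\|_1=B_0x$. All $\|g_l\|_1$ are comparable to $V$. The constructed word probabilities are therefore within $C\epsilon/V$ of the true ones, which are at least $1/(LV)$.

Let $\tilde m$ be the marginal law of a corpus drawn from the constructed parameters. Joint convexity of the $\chi^2$ divergence gives

$$
\sum_Xm_0^2/\tilde m\le(1+C\epsilon^2)^{LND}\le C^D .
$$

Steps 1 and 2 give $\tilde m\le C^D\epsilon^{-\Phi_1-\Phi_2}m$. By Markov's inequality, with probability tending to one,

$$
m(X)\geq C^{-D}\epsilon^{\Phi_1+\Phi_2}m_0(X). \tag{4}
$$

In the three designs, $(\Phi_1+\Phi_2)/D-\bar\alpha\sum_kq_k$ tends to $c_E$, $c_C$ and $c_W+H\xi\rho$. Take $\xi$ small. □

**Lemma 3.** *There is a sequence $\xi\to0$ such that, with probability tending to one, every unit vector $a$ has $V|(B_0a)_t|>1/\log N$ for all but $\xi D$ terms $t$.*

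*Proof.* First fix $\xi>0$. If the claim fails, rescaling the coordinates of $a$ gives a unit vector $u$ with $|(hu)_t|\le C/\log N$ for $\xi D$ terms. After enlarging $C$, we may take $u$ from a net of $(C\log N)^{K_0}$ points.

For a given $u$ and set of terms, Assumption 2 bounds the probability by $C^V(C/\log N)^{\xi D}$. A union bound gives $C^D(\log N)^{K_0-\xi D}\to0$. Now let $\xi$ decrease slowly enough. □

## A.2 Reduction to a finite-dimensional problem

Call $(B_0,\Theta_0)$ *regular* if it has the form described in Section 2 and satisfies the bounds in Assumption 3 and Lemma 3. Call $(B_0,\Theta_0,B,\Theta)$ a *fit* if $(B_0,\Theta_0)$ is regular and (3) holds.

For any fit and any map $\kappa:[K]\to[K_0]$,

$$
\mathcal L\le\frac CD\sum_{d,j}\theta_{jd}\|b_j-\beta_{\kappa(j)}\|_1+C\epsilon\log N. \tag{5}
$$

To see this, transport each $b_j$ to $\beta_{\kappa(j)}$. Then compare the merged shares with $\theta_d^0$ using (3) and Assumption 3.

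A fit defines the norm $\|Bx+B_0a\|_1+\epsilon\|x\|_1$ on $\mathbb R^K\times\mathbb R^{K_0}$. It lies between $c\epsilon$ and $C$ times the standard norm. By John's theorem, every norm on $\mathbb R^n$ is within a factor $\sqrt n$ of a Euclidean norm. Round the Gram matrix of that Euclidean norm to multiples of $\epsilon^3$, and call the result $\Gamma$ the *shape* of the fit. It represents the original norm up to a constant factor. There are at most $\epsilon^{-C}$ shapes.

Given a property of $(B_0,\Theta_0,B,\Theta)$, let $\mathcal A_\Gamma$ be the set of $(B,\Theta)$ that occur in some fit with that property and shape $\Gamma$. This set is not random. Its probability may be read as an outer probability.

**Lemma 4.** *Either the property is false with overwhelming posterior probability, or along a subsequence there are shapes with*

$$
\pi(\mathcal A_\Gamma)\geq\epsilon^{(\Lambda+o(1))D}. \tag{6}
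$$

*Proof.* Suppose there is no such subsequence. Then $\mathcal A=\bigcup_\Gamma\mathcal A_\Gamma$ has $\pi(\mathcal A)\le\epsilon^{(\Lambda+3c)D}$ for some $c>0$. Restricted to the event of Lemma 2, the expected posterior probability of $\mathcal A$ is at most

$$
\epsilon^{-(\Lambda+c)D}\sum_Xm(X)\pi(\mathcal A\mid X)\le\epsilon^{2cD}.
$$

When the truth is regular, a parameter with the property either lies in $\mathcal A$ or violates (3). Apply Markov's inequality and Lemmas 1 and 3. □

Call a sequence of shapes satisfying (6) *competitive*. We now record some facts about any sequence of shapes.

We write $b_j$ and $\beta_k$ also for the coordinate vectors of $\mathbb R^K\times\mathbb R^{K_0}$, with lengths and volumes measured by $\Gamma$. These vectors have lengths comparable to one. The singular values of $(\beta_k)$ are at least $c$, and those of $b=(b_j)$ are at least $c\epsilon$. Since topics are probability vectors,

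$$
\Big|\sum_jx_jb_j+\sum_ka_k\beta_k\Big|\geq c\,\Big|\sum_jx_j+\sum_ka_k\Big|. \tag{7}
$$

We pass to subsequences freely. We may thus assume that the volume of every subfamily has an order, and that all choices from finite sets are constant.

**Distances to faces.** Let $\nu_S(j)\in[0,1]$ be the order of the distance from $b_j$ to the span of $(\beta_k)_{k\in S}$. Put $\nu(j)=\nu_{[K_0]}(j)$, so that $\nu_S(j)\le\nu(j)$.

Write $b_j=\sum_kA_{kj}\beta_k+y_j$, with $y_j$ orthogonal to all $\beta_k$. The distance above is comparable to $|y_j|+\max_{l\notin S}|A_{lj}|$. Hence $\nu_{S\cap S'}=\min\{\nu_S,\nu_{S'}\}$ and $\nu_\varnothing=0$. Assumption 1 and (7) give

$$
\langle|b_j-\beta_k|\rangle=\nu_{\{k\}}(j)=\min_{S\in\mathcal S,\,S\ni k}\nu_S(j). \tag{8}
$$

Let $Z_S=\{j:\nu_S(j)>0\}$ and $P_j=\sum_{S:\,j\in Z_S}f_S$. The sets $S$ with $j\in Z_S$ have a common element, because $\nu_\varnothing=0$. It follows that

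$$
P_j\le1-q. \tag{9}
$$

If equality holds, there is a most widespread topic $k$ such that $j\in Z_S$ for every $S\in\mathcal S$ containing $k$. In that case $|b_j-\beta_k|$ has positive order, by (8).

**Near and far topics.** Call $j$ *near* if $\nu(j)>0$, and *far* otherwise. Let $F$ be the set of far topics. Put $r=H$ if $F=\varnothing$, and $r=H-1$ otherwise.

The matrix $M=\Theta\Theta_0^\top(\Theta_0\Theta_0^\top)^{-1}$ is bounded. By (3), $\beta_k=\sum_jM_{jk}b_j+O(\epsilon\log N)$. The true topics, together with one far topic if there is one, have least singular value $\approx1$. Therefore

$$
b\text{ has at least }K-r\text{ singular values that are}\approx1. \tag{10}
$$

Consequently, every subspace of dimension less than $K-r$ is at distance $\approx1$ from some $b_j$. Any one topic can thus be completed greedily to $K-r$ topics of volume $\approx1$.

**Degeneracy.** List the topics in any order that puts the near ones first. Let $s_j\in[0,1]$ be the order of the distance from $b_j$ to the span of its predecessors. Let $s_{\rm near}$ and $s_{\rm far}$ be the sums of $s_j$ over near and far topics. Gram–Schmidt and (10) give

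$$
s:=s_{\rm near}+s_{\rm far}=\langle\operatorname{vol}b_{[K]}\rangle\le r,
\qquad
\langle\operatorname{vol}b_Z\rangle\le\sum_{j\in Z}s_j\ \text{ for all }Z. \tag{11}
$$

Let $\phi_S$ be the sum of the numbers $\nu_S(j)$ after the $|S|$ largest are removed. Let $z_S$ be one minus the $|S|$-th largest. Write $b_j=a_j+v_j$, where $a_j$ is the projection of $b_j$ on the span of $(\beta_k)_{k\in S}$. Expanding the exterior product gives

$$
\operatorname{vol}b_{Z_S}\le\sum_{T\subseteq Z_S,\ |T|\le|S|}\operatorname{vol}a_T\prod_{j\in Z_S\setminus T}|v_j|. \tag{12}
$$

Hence

$$
\phi_S\le\langle\operatorname{vol}b_{Z_S}\rangle\le\sum_{j\in Z_S}s_j. \tag{13}
$$

## A.3 The prior probability of a shape

**Lemma 5.** *Let $g_1,\dots,g_K$ be independent Gamma$(a)$ variables. Let $x_1,\dots,x_K$ be vectors for which $e_I=-\langle\operatorname{vol}x_I\rangle$ is finite for all $I$. Fix numbers $u_j\geq0$ and weights $w_I\geq0$ with $\sum_Iw_I\le1$, and put $w(j)=\sum_{I\ni j}w_I$. Suppose that, uniformly on an event $G$,*

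- *$|\sum_jg_jx_j|\preceq1$, and $g_j\preceq\epsilon^{u_j}$ for all $j$;*
- *$g_j\approx1$ and $u_j=0$ whenever $w(j)>a$.*

*Then $\Pr(G)\preceq\epsilon^e$, where*

$$
e=\sum_Iw_Ie_I+\sum_j(a-w(j))u_j .
$$

*Proof.* For large $C$, the event $\min_jg_j\le\epsilon^C$ has probability $O(\epsilon^e)$. The rest of $G$ meets $O(\log^KN)$ dyadic boxes $\prod_j[t_j,2t_j]$. On such a box the density is at most $C\prod_jt_j^{a-1}$.

Fix the coordinates outside $I$. The constraint then confines $g_I$ to a set of volume $\preceq1/\operatorname{vol}x_I$. Thus, for every $I$ including $\varnothing$,

$$
\Pr(G\cap\text{box})\preceq\epsilon^{e_I}\prod_jt_j^a\prod_{j\in I}t_j^{-1}.
$$

Take the weighted geometric mean, with the unused weight on $\varnothing$. Then use $t_j^{a-w(j)}\preceq\epsilon^{(a-w(j))u_j}$ and sum over boxes. □

Put $\bar\eta=\min\{1,\eta H/(H-1)\}$, with $\bar\eta=1$ if $H=1$.

**Lemma 6.** *Let $0\le\gamma\le\mu\le\bar\alpha$ and $\bar\alpha+r\mu+\gamma\le1$. Then*

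$$
\pi(\mathcal A_\Gamma)\le\epsilon^{(\bar\alpha\sum_kq_k+c_E+\Psi+\Xi-o(1))D},
$$

*where*

$$
\Psi=s_{\rm near}(\rho-\bar\alpha+\mu q)+s_{\rm far}(\bar\eta\rho-\bar\alpha+\mu),
$$

$$
\begin{aligned}
\Xi={}&\mu\sum_{j\text{ near}}s_j(1-q-P_j)
+\sum_Sf_S\Big\{\mu\Big(\sum_{j\in Z_S}s_j-\phi_S\Big)+\gamma z_S\Big\}\\
&+\rho(1-\bar\eta)\big(s_{\rm far}-\langle\operatorname{vol}b_F\rangle\big).
\end{aligned}
$$

*Every term of $\Xi$ is non-negative.*

*Proof.* Non-negativity follows from (9), (11) and (13). We derive constraints on the rows of $B$ and the columns of $\Theta$ that depend only on $\Gamma$. Each will hold outside an exceptional set of $o(D)$ rows or columns. Summing over exceptional sets costs a factor $2^{V+D}=\epsilon^{-o(D)}$.

STEP 1 (terms): Let $\Sigma$ be the Gram matrix of $b$. Each column of $B\Sigma^{-1/2}$ has $\ell_1$ norm at most $C$. Hence all but $o(D)$ rows $B_t$ satisfy $|\Sigma^{-1/2}VB_t^\top|\le C\log N$. For these rows also $|VB_t|\le C\log N$.

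If $j$ is near, then $\|b_j-B_0A_{\cdot j}\|_1\le\epsilon^c$ and $|A_{\cdot j}|\geq c$. By regularity and Markov's inequality, $VB_{tj}\geq c/\log N$ for all but $o(D)$ terms.

Multiply column $j$ of $B$ by an independent Gamma$(\eta V)$ variable $T_j$. This produces independent Gamma$(\eta)$ entries $g_{tj}$. The event that all $T_j$ lie in $[V,(1+\epsilon)V]$ has probability at least $(c^V\epsilon)^K=\epsilon^{o(D)}$. It is independent of $B$, so we may impose it. Since $\|\Sigma^{-1/2}\|\le C/\epsilon$, the bounds on $VB_t$ then hold for $g_t$.

Apply Lemma 5 to a row, taking the $x_j$ to be the columns of $\Sigma^{-1/2}$ and $u_j=0$. Only far topics need $w(j)\le\eta$. Jacobi's identity for complementary minors gives

$$
e_J=s-\langle\operatorname{vol}b_{J^c}\rangle .
$$

We claim that each row contributes at least the exponent

$$
s-(1-\bar\eta)\langle\operatorname{vol}b_F\rangle. \tag{14}
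$$

If $F=\varnothing$, put weight one on $[K]$. If $F\ne\varnothing$ and $H=1$, then $s=0$ and there is nothing to prove.

Otherwise, use (10) to choose $J_0$ of size $H-1$ with $e_{J_0}=s$. For each $j\in J_0$, complete $b_j$ greedily to obtain a set $J_j\not\ni j$ with $e_{J_j}=s$. No index belongs to all of these $H$ sets. Give each of them weight $\bar\eta/H$, and give $F^c$ weight $1-\bar\eta$. A far topic then has $w(j)\le\bar\eta(H-1)/H\le\eta$. This proves (14).

STEP 2 (documents): Fix $S$, and let $v_j$ be as in (12). By (3), all but $o(D)$ documents with $S_d=S$ satisfy $|\sum_j\theta_{jd}v_j|\le C\epsilon\log^2N$. Multiply $\theta_d$ by an independent Gamma$(K\alpha)$ variable. This variable is at most one with fixed positive probability. Lemma 5 therefore applies with $a=\alpha$, $x_j=v_j/\epsilon$, $u_j=0$, and

$$
e_I=|I|-\langle\operatorname{vol}v_I\rangle .
$$

The matrix $b-v$ has rank at most $|S|$, so the singular values satisfy $\sigma_i(v)\geq\sigma_{i+|S|}(b)$. The Cauchy–Binet formula, (10) and (11) give two sets:

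- $I_0$, of size $K-|S|$, with $e_{I_0}\geq K-|S|-s$;
- $I_1$, of size $K-|S|-r$, with $e_{I_1}=K-|S|-r$.

The members of $I_1$ have $\nu_S(j)=0$. A singleton has $e_{\{j\}}=1-\nu_S(j)$.

Give $I_0$ weight $\bar\alpha-\mu$ and $I_1$ weight $\mu$. Sort the $r+|S|$ indices outside $I_1$ by increasing $\nu_S$. Give the first $r$ singletons weight $\mu$ each, and the next one weight $\gamma$. The total weight is $\bar\alpha+r\mu+\gamma\le1$, and every $w(j)$ is at most $\bar\alpha$. Each document therefore contributes at least the exponent

$$
\bar\alpha(K-|S|)-(\bar\alpha-\mu)s-\mu\phi_S+\gamma z_S. \tag{15}
$$

STEP 3: The rows $g_t$ and the columns $\theta_d$ are independent. Add $\rho$ times (14) to the $f_S$-average of (15). The stated exponent follows from the identities

$$
\sum_Sf_S(K-|S|)=H+\sum_kq_k,\qquad
\sum_Sf_S\sum_{j\in Z_S}s_j=\sum_{j\text{ near}}s_jP_j .\qquad\square
$$

Put $\Delta=c_{\min}-c_E\le0$. By Lemma 6, competitive shapes satisfy

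$$
\Psi+\Xi\le\Delta \tag{16}
$$

for all admissible $\mu,\gamma$, and for every ordering that puts the near topics first.

Let $\mu_r=\min\{\bar\alpha,(1-\bar\alpha)/r\}$, with $\mu_0=\bar\alpha$. Define

$$
\psi=\rho-\bar\alpha+\mu_Hq,\qquad\psi'=\bar\eta\rho-\bar\alpha+\mu_{H-1}.
$$

Direct substitution gives

$$
H\psi=c_C-c_E,\qquad
(H-1)\psi'=c_W-c_E\ \text{ if }\bar\eta<1,\qquad
\psi'\geq\psi\ \text{ if }\bar\eta=1\text{ or }\rho=0. \tag{17}
$$

**Lemma 7.** *Take $\mu=\mu_r$ and $\gamma=0$. Then $\Psi\geq\Delta$. If $\Delta<0$ and the shapes are competitive, then $\Xi=0$ and one of the following holds.*

- *(C) $F=\varnothing$ and $s=H$.*
- *(W) $F\ne\varnothing$, $s_{\rm near}=0$ and $s=H-1\geq1$. Moreover $\bar\eta<1$, $\rho>0$, $\mu_r<\bar\alpha$ and $c_W=c_{\min}$.*

*Proof.* We have $\Psi\geq s_{\rm near}\psi+s_{\rm far}\psi'$. By (17), $H\psi\geq\Delta$ and $(H-1)\psi'\geq\Delta$.

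If $F=\varnothing$, then $\Psi\geq s\Delta/H\geq\Delta$. When $\Delta<0$, equality requires $s=H$.

If $F\ne\varnothing$ and $H=1$, then $\Psi=0$. If $F\ne\varnothing$ and $H\geq2$, then

$$
\Psi\geq\Delta\Big(\frac{s_{\rm near}}H+\frac{s_{\rm far}}{H-1}\Big)\geq\Delta .
$$

When $\Delta<0$, equality requires $s_{\rm near}=0$, $s_{\rm far}=H-1$ and $(H-1)\psi'=\Delta$. Then $\psi'<\psi$ and $\psi'<0$. With (17), these give the other claims in (W). Finally, (16) forces $\Psi=\Delta$ and $\Xi=0$. □

## A.4 Proof of Theorem 1

**Part 1.** Let $\alpha<\alpha^*$. By Lemma 4, it suffices to show that $\mathcal L\preceq\epsilon$ for all fits whose shapes are competitive.

STEP 1: We show that $s_{\rm far}=0$, and that $\Xi=0$ for some $\mu,\gamma>0$.

Suppose first that $\alpha(H+1)<1$. Then $c_W\geq c_E$, so $\Delta=\min\{0,H\psi\}$. Take $\mu=\alpha$ and $\gamma>0$ small. Then

$$
\Psi=s_{\rm near}\psi+s_{\rm far}\bar\eta\rho\geq\Delta .
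$$

By (16), equality holds and $\Xi=0$. If $\rho>0$, this forces $s_{\rm far}=0$. If $\rho=0$, then $\psi<0$, so $s_{\rm near}=H$ and again $s_{\rm far}=0$.

Suppose next that $\alpha(H+1)\geq1$. Then $\alpha$ is below all three terms of the minimum in (1). The first gives $\mu_r>0$. The second gives $\psi>0$, and hence $\rho>0$. The third, with $\rho>0$, gives $c_W>c_E$. Thus $\Delta=0$ and $\psi'>0$.

Take $\mu$ slightly below $\mu_r$ and $\gamma>0$ small. Then $\Psi\geq cs$. By (16), $s=0$ and $\Xi=0$.

In both cases, (13) and $\Xi=0$ imply that for all $S\in\mathcal S$

$$
\sum_j\nu_S(j)-|S|=\phi_S=\langle\operatorname{vol}b_{Z_S}\rangle=\sum_{j\in Z_S}s_j. \tag{18}
$$

The first equality uses $z_S=0$. In addition, $P_j=1-q$ whenever $s_j>0$.

STEP 2: We find $K_0$ fitted topics that span the true ones.

Fix $S\in\mathcal S$. By (18), some term of (12) has

$$
\operatorname{vol}a_T\succeq\epsilon^{\sum_{j\in T}\nu_S(j)-|S|}.
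$$

Since $\operatorname{vol}a_T\le C$, we must have $|T|=|S|$, $\nu_S=1$ on $T$, and $\operatorname{vol}a_T\approx1$. Thus each $\beta_k$ with $k\in S$ is a combination of topics with $\nu(j)=1$, with coefficients $\preceq1$ and error $\preceq\epsilon$.

The sets in $\mathcal S$ cover $[K_0]$. The columns of $A$ with $\nu(j)=1$ therefore have $K_0$ singular values $\approx1$. By Cauchy–Binet, some set $R$ of $K_0$ such columns has $|\det A_R|\approx1$.

The largest term of this determinant gives a bijection $\kappa:R\to[K_0]$ with $|A_{\kappa(j)j}|\approx1$. In particular, $\nu_S(j)=0$ if $j\in R$ and $\kappa(j)\notin S$.

STEP 3: We locate every fitted topic.

Order $R$ first. Then $s_j=0$ on $R$. Off $R$ we have $s_j\geq\nu(j)$, because each true topic is at distance $\preceq\epsilon$ from the span of $b_R$. Equation (18) becomes

$$
\sum_{j\in R}\nu_S(j)-|S|=\sum_{j\in Z_S\setminus R}\big(s_j-\nu_S(j)\big).
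$$

The left side is non-positive, and every term on the right is non-negative. So all of them vanish.

For $j\in R$, this gives $\nu_S(j)=1$ whenever $\kappa(j)\in S\in\mathcal S$. By (8), $|b_j-\beta_{\kappa(j)}|\preceq\epsilon$.

For near $j\notin R$, we have $s_j>0$, so equality holds in (9). Let $\kappa(j)$ be the topic this provides. For every $S\in\mathcal S$ containing $\kappa(j)$, we get $\nu_S(j)=s_j\geq\nu(j)\geq\nu_S(j)$.

For far $j$, we have $s_j=0=\nu(j)$, and we choose $\kappa(j)$ arbitrarily. Altogether,

$$
|b_j-\beta_{\kappa(j)}|\preceq\epsilon^{\nu(j)}\ \text{ for all }j,
\qquad s=\sum_{j\notin R}\nu(j). \tag{19}
$$

STEP 4: We bound the shares.

For $j\notin R$, let $y'_j$ be the component of $b_j$ orthogonal to $b_R$. By (19), the vectors $\epsilon^{-\nu(j)}y_j'$ have lengths $\preceq1$ and volume $\approx1$. Their least singular value is therefore $\approx1$. Uniformly over documents,

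$$
\sum_{j\notin R}\theta_{jd}\,\epsilon^{\nu(j)}
\preceq\Big|\sum_{j\notin R}\theta_{jd}y_j'\Big|
\preceq\|B\theta_d-B_0\theta_d^0\|_1+\epsilon. \tag{20}
$$

Combining (3), (5), (19) and (20) gives $\mathcal L\preceq\epsilon$.

**Part 2.** Let $\alpha>\alpha^*$. Suppose there are competitive shapes for the property $\mathcal L\le\epsilon^{2u}$, where $u>0$. We derive a contradiction by improving (15).

STEP 1: Let $\kappa(j)$ index a true topic nearest to $b_j$ in the shape norm. Since $\mathcal M\le L\mathcal L$, the map $\kappa$ sends the near topics onto $[K_0]$. Put

$$
J_S=F\cup\{j:\kappa(j)\notin S\}.
$$

A topic in $J_S$ is at distance $\approx1$ from every $\beta_k$ with $k\in S$. Hence $\sum_d\sum_{j\in J_{S_d}}\theta_{jd}\preceq D\epsilon^{2u}$. All but $o(D)$ documents therefore have $\theta_{jd}\le\epsilon^u$ on $J_{S_d}$.

In Step 2 of Lemma 6 we may now take $u_j=u$ on $J_S$. This adds

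$$
u\sum_{j\in J_S}(\alpha-w(j))\geq0 \tag{21}
$$

to (15). Take $\mu=\mu_r$ and $\gamma=0$. Lemmas 6 and 7 already give a total exponent of at least $\Lambda$. It suffices to make (21) positive for one $S\in\mathcal S$.

STEP 2: If $\alpha>1$, this is immediate. Indeed $w(j)\le1$, and $J_S\ne\varnothing$ whenever $S\ne[K_0]$.

Let $\alpha^*<\alpha\le1$. Then $\alpha(H+1)>1$, and (1) gives $\Delta<0$. In both cases of Lemma 7, $s=r$ and $\mu_r<\alpha$. Since $s=r$, we can move the weight of $I_0$ to $I_1$ without changing (15). Now $w(j)\le\mu_r<\alpha$ outside $I_1$. It remains to find $S\in\mathcal S$ with $|J_S|>|I_1|$.

In case (C), $|I_1|=K_0-|S|$. Some value of $\kappa$ is taken twice. Any $S\in\mathcal S$ that omits this value works.

In case (W), $|I_1|=K_0-|S|+1$. More than $K_0$ near topics would have a volume of positive order, whereas $s_{\rm near}=0$. So $|F|\geq H\geq2$, and $|J_S|\geq K_0-|S|+2$.

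**Part 3.** Let $\alpha^*<\alpha<1$. Suppose there are competitive shapes for the property $\mathcal M\le N^{-c}$. We show that all their fits have $\mathcal L\le\epsilon^{2u}$ for some $u>0$, which Part 2 has ruled out.

Choose a set $R$ of $K_0$ fitted topics, one at a distance of positive order from each true topic. Order $R$ first. Lemma 7 applies, with $\mu_r>0$.

In case (C), $s_j=1$ for all $j\notin R$. Since $\Xi=0$, equality holds in (9) for these $j$. So every fitted topic is at a distance of positive order from a true topic. Apply (5).

In case (W), the near topics are exactly $R$, so $|F|=H$. Since $\Xi=0$, we have $\langle\operatorname{vol}b_F\rangle=H-1$. Run Gram–Schmidt on $b_F$ in any order. Each step after the first contributes at least $c\epsilon$, so each contributes $\approx\epsilon$. By (7), any two far topics are at distance $\preceq\epsilon$.

Fix $i\in F$. Then

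$$
\sum_j\theta_{jd}y_j=\Big(\sum_{j\in F}\theta_{jd}\Big)y_i+O(\epsilon^{c'})
$$

for some $c'>0$. The left side has average length $\preceq\epsilon$ by (3), and $|y_i|\approx1$. So the far topics have an average share at most a positive power of $\epsilon$. Apply (5) again. □

## A.5 Proof of Theorem 2

**Part 1.** The hypotheses imply $\alpha<\alpha^*$ and $\psi>0$. Step 1 of the proof of Theorem 1, part 1, then gives $s=0$ for competitive shapes. By (19), every $j\notin R$ is far. The claim follows from (19), (20) and Lemma 4.

**Part 2.** Competitive shapes must be in case (C) of Lemma 7, and $\mu_r>0$. Order first any $K_0$ topics of volume $\approx1$. The other $H$ topics have $s_j=1$. They attain equality in (9), so their distances to $\beta_1$ tend to zero.

Complete one of them greedily to a new set of $K_0$ topics of volume $\approx1$, and repeat the argument. This gives $H$ further topics whose distances to $\beta_1$ tend to zero. Apply Lemma 4.

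**Part 3.** Here $\rho=0$, so part 2 applies. Let $\delta$ be small; the constants below do not depend on it. Put $n_1=H+1$ and $n_k=1$ for $k>1$. By part 2, it suffices to exclude the event that $n_k$ fitted topics are within $\delta$ of $\beta_k$ for each $k$.

STEP 1: Since $\epsilon^{-HV}\le C^D$, inequality (4) for design (C) gives, with probability tending to one,

$$
m(X)\geq C^{-D}\epsilon^{\Phi_2}m_0(X). \tag{22}
$$

By Assumption 3 and the Hahn–Banach theorem, $B_0$ has a left inverse with entries bounded by $L$. Round its entries to multiples of $\epsilon$, and call the result $Q$. Then $QB_0=I+O(\epsilon)$, and there are at most $C^D$ possible matrices $Q$.

Let $\hat p_d$ be the vector of word frequencies in document $d$. Put $Y_d=\|(Q\hat p_d)_{S_d^c}\|_1/\epsilon$. For any word distribution $p_d$, Hoeffding's inequality gives

$$
E\exp\big(\|Q(\hat p_d-p_d)\|_1/\epsilon\big)\le C. \tag{23}
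$$

Hence, under the truth, $\sum_dY_d\le C_1D$ with probability tending to one.

On the event to be excluded, $QB=E_\kappa+O(\delta)$. Here $\kappa$ takes each value $k$ exactly $n_k$ times, and column $j$ of $E_\kappa$ is the $\kappa(j)$-th unit vector.

STEP 2: Fix $Q,\kappa$ and any $B$ with $QB=E_\kappa+O(\delta)$. Generate document $d$ from LDA with topics $B$, and write $S=S_d$. By (23) and the Gamma representation,

$$
Ee^{-Y_d}\le C\,E\Big[\exp\big(-\|(QBg)_{S^c}\|_1/\epsilon\big);\ \|g\|_1\le1\Big],
$$

where the $g_j$ are independent Gamma$(\alpha)$ variables.

Condition on the splits within the groups defined by $\kappa$. Then $QBg=(I+O(\delta))y$, where the group totals $y_k$ are independent Gamma$(\alpha n_k)$ variables. Condition also on $y_S$, which we may assume has $\|y_S\|_1\le1$. For small $\delta$ there are numbers $y_l^\circ=O(\delta)$ such that

$$
\|(QBg)_{S^c}\|_1\geq\tfrac12\sum_{l\notin S}|y_l-y_l^\circ| .
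$$

The expectation of $\exp(-|y_l-y_l^\circ|/(2\epsilon))$ is at most $C\epsilon^\alpha$ for $l>1$. For $l=1$ it is at most $C\epsilon(\delta+\epsilon)^{\alpha(H+1)-1}$.

STEP 3: Let $G$ be the set of pairs $(B,X)$ for which some $Q$ and $\kappa$ satisfy both $QB=E_\kappa+O(\delta)$ and $\sum_dY_d\le C_1D$. At least $qD/2$ documents omit topic 1. By Step 2, Markov's inequality and a union bound, the joint LDA probability of $G$ is at most

$$
C^D\epsilon^{\Phi_2}(\delta+\epsilon)^{(\alpha(H+1)-1)qD/2}.
$$

Restricted to the event (22), the expected posterior probability of $G$ is thus at most $C^D(\delta+\epsilon)^{(\alpha(H+1)-1)qD/2}$. This tends to zero for a small fixed $\delta$. □

## A.6 Proof of Corollary 1

Since $K_0\geq2$, we have $\alpha<1/(K-1)\le1/(H+1)\le\alpha^*$.

The kernel defining $\mathrm{HI}_d$ is $1/\delta$-Lipschitz in each argument. Hence $\lambda$ differs from its true value by at most $C\mathcal L$. It is also bounded.

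By Theorem 1, with probability tending to one, the event $\mathcal L>N^{-1/2+c/2}$ has posterior probability at most $N^{-c'D}$ under $\pi$. Under every prior in the class, its posterior probability is then at most $e^{2LD}N^{-c'D}=o(N^{-1})$. Taking posterior expectations proves the claim. □
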